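# Batch learning with a cusp in the cost: freezing, slow relaxation and an exact pseudogap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient descent in a perceptron with Gaussian inputs, weight decay $\lambda$, and cost $-|x-\kappa|$ for an example of stability $x$. The dimension is sent to infinity before the time. For this cost the static cavity theory predicts a band gap, and is unstable at every training set size $\alpha$. For all $\alpha,\kappa$ and all learning steps $\eta\le 1/\lambda$, we prove that the dynamics converges, so that there is no aging of finite amplitude. The gap is replaced by a linear pseudogap: the fraction of examples ending within $\varepsilon$ of the cusp is asymptotically $\lambda^2\varepsilon^2/4\alpha$. The relaxation is no faster than a power of time.

## 1. Introduction

Dynamical mean-field theory reduces learning in a large network to a stochastic process for a single example. On bounded time intervals this reduction is now rigorous for large classes of costs [2,3]. Its long-time behavior is much less well understood.

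Wong, Li and Luo [1] argued that when learning approaches a time translation invariant state, the dynamical equations reduce to the static cavity equations. They observed that the static solution is unstable whenever the activations have a *band gap*, and described this regime by a rough energy landscape. Their first open question was what the dynamics does in such a landscape, and whether it ages.

Convergence of the mean-field dynamics has since been proved under convexity [2], a log-Sobolev inequality [4], or local strong convexity along the trajectory [5]. The rigorous static theory of [6] assumes that there is no band gap. On the glassy side, aging was predicted for spherical spin glasses [7] and proved in the quadratic case [8]. Low-temperature Langevin dynamics in pure spherical models reaches the threshold energy [9], and in spherical models without a field it avoids strictly stable minima [10]. These last results do not decide whether the trajectory converges, a question which has been studied mainly by numerical methods [11].

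Physicists also expect a quench to end in a *marginal* state, with a pseudogap in the distribution of local fields [12,13]. The usual explanation treats the fields as independent diffusions, driven by the flipping of other variables [14]. The Hébraud–Lequeux model [15] takes this picture as its definition, and a boundary layer analysis of that model predicts freezing with a power-law tail [16]. We know of no derivation of the picture from batch gradient descent with quenched disorder.

Here we give one, for the simplest cost that has a band gap at every training set size. For that cost it answers the question of [1], and gives the pseudogap with its exact coefficient. The proof has three parts.

(a) *Hysteresis* – An example which crosses the cusp is pushed away from it by its own reaction field, and so crosses only finitely often. The stabilizing effect of self-interaction is familiar in threshold networks [17] and in clustering [18]. This part is elementary.

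(b) *Loss of memory at the cusp* – The late dynamics is driven by a vanishing fraction of the examples. The memory terms are small on average, but could be concentrated on exactly these examples. We exclude this by showing that examples crossing for the first time supply enough fresh noise.

(c) *Self-consistency* – Examples near the cusp then follow a Brownian motion whose clock is the fraction absorbed at the cusp. This constraint fixes the pseudogap and forces the clock to run slowly.

Section 2 states the theorem, and Section 3 describes the cavity process. Sections 4 and 5 derive the Brownian approximation. Section 6 determines the steady state, and Section 7 concludes. The appendices treat the large-$N$ limit, shifts of the cavity activations, and first switches.

## 2. Formulation

Take $p$ independent examples $(\xi^\mu,S_\mu)$, with $p/N\to\alpha\in(0,\infty)$. The inputs are standard Gaussian vectors in $\mathbb R^N$. The law of the label $S_\mu=\pm1$ given the input is a fixed function of $B\cdot\xi^\mu$, where $|B|=1$. This includes random labels and noisy teachers. The stability of an example is $x_\mu=S_\mu J\cdot\xi^\mu$, and the energy is
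$$E(J)=-\sum_\mu|x_\mu-\kappa|+\tfrac12N\lambda|J|^2 .$$
Gradient descent reads
$$J(t+1)=J(t)+\eta\Big[\frac1N\sum_\mu \operatorname{sgn}(x_\mu(t)-\kappa)\,S_\mu\xi^\mu-\lambda J(t)\Big].\tag{1}$$
This is Hebbian learning in which examples of stability below $\kappa$ are treated as mislabelled. For $\kappa=0$ and $\eta\lambda=1$, the signs follow the zero-temperature parallel dynamics of a Gaussian Hopfield network with its self-couplings retained. We take $J(0)$ independent of the examples, with $J(0)\cdot B\to R_0$ and $|J(0)|^2\to C_0>R_0^2$.

At fixed times, the empirical law of the stabilities converges to the law of a process $(x_t)$, and $|J(t)-J(r)|^2$ converges to a number $\Delta(t,r)$ (Proposition 1). Put $s_t=\operatorname{sgn}(x_t-\kappa)$. An example *switches* at time $t$ if $s_t\ne s_{t-1}$. The switching rate and the remaining activity are
$$f_t=P(s_t\ne s_{t-1}),\qquad \tau_t=\sum_{r>t}f_r .$$

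**Theorem.** *Let $\alpha,\lambda>0$, $\kappa\in\mathbb R$ and $0<\eta\le1/\lambda$. There is $c>0$ such that the following hold.*

*(a) Freezing. We have $0<\tau_t<\infty$, and $x_t$ converges almost surely to a limit $x_\infty$. As $t\to\infty$, uniformly in $r\ge t$,*
$$\Delta(t,r)=\frac{4\alpha}{\lambda^2}(\tau_t-\tau_r)+o(\tau_t).$$

*(b) Pseudogap. As $\varepsilon\to0$,*
$$P(|x_\infty-\kappa|\le\varepsilon)=\frac{\lambda^2\varepsilon^2}{4\alpha}\,\big(1+O(\varepsilon^c)\big).$$

*(c) Slow relaxation. For large $t$, $f_{t+1}\le\tau_t^{1+c}$. Consequently $\tau_t$ and $\sup_{r\ge t}\Delta(t,r)$ are at least a constant times $t^{-1/c}$.*

The coefficient in (b) does not depend on the learning step, the threshold, the labels or the initial state. Compare it with the static theory. In both the smooth and the rough picture of [1], $x$ minimizes $-|x-\kappa|+(x-h)^2/2\gamma$ for a cavity activation $h$ and a susceptibility $\gamma>0$. This gives $|x-\kappa|\ge\gamma$, whatever the law of $h$. By (b), the steady state of the dynamics is described by neither picture.

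Replacing $(J,\kappa,\eta)$ by $(\lambda J,\lambda\kappa,\lambda\eta)$, we assume $\lambda=1$, and put $D=4\alpha$. The constants $c,C$ may depend on all the parameters and change from line to line. We write $\|\cdot\|$ for the $L^2$ norm, $\Phi$ for the normal distribution function, and $\varphi_v$ for the Gaussian density of variance $v$. The symbol $O(\ell^{a-})$ means $O(\ell^{a-\epsilon})$ for every $\epsilon>0$. The Gaussian inequalities we use are standard [19].

## 3. The cavity process

Let $y$ have the law of $S_\mu B\cdot\xi^\mu$, and let $\omega_{-1},\omega_0,\dots$ be independent standard Gaussians, independent of $y$. Let $\mathcal F_t$ be generated by $y,\omega_{-1},\dots,\omega_t$. Start from $x_0=R_0y+(C_0-R_0^2)^{1/2}\omega_{-1}$.

Given $x_0,\dots,x_t$, let $\mathcal S_t\subset L^2$ be the span of $s_0,\dots,s_t$, with Gram–Schmidt basis $e_0,\dots,e_t$. With sums over $r\ge0$, define
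$$VF=\sum_r\omega_rE[e_rF],\qquad V^*F=\sum_re_rE[\omega_rF],\qquad \Pi F=\sum_r\omega_rE[\omega_rF],$$
$$H=\sqrt\alpha\,V+\alpha\Pi,\qquad M=\sqrt\alpha\,V^*,\qquad LF=\alpha yE[yF]+\alpha\omega_{-1}E[\omega_{-1}F].$$
For $F\in\mathcal S_t$, only the terms $r\le t$ contribute. The next step is
$$z_t=(1+H+M+L)s_t-\kappa,\qquad x_{t+1}-\kappa=(1-\eta)(x_t-\kappa)+\eta z_t.\tag{2}$$
Here $h_t=Hs_t$ is the cavity term, a Gaussian process independent of $\mathcal F_{-1}$. The reaction term is $s_t+Ms_t=\sum_{r\le t}G(t,r)s_r$, with deterministic coefficients $G(t,r)$.

The variable $s_t$ is $\mathcal F_{t-1}$-measurable. If $s_t\notin\mathcal S_{t-1}$, then $z_t$ is a nonzero multiple of $\omega_t$ plus an $\mathcal F_{t-1}$-measurable variable. Hence $s_{t+1}\notin\mathcal S_t$, and the construction continues. It also follows that $x_t$ has no atoms, that every finite sign sequence has positive probability, and that $H$ maps $\mathcal S_t$ bijectively onto the span of $\omega_0,\dots,\omega_t$.

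**Proposition 1.** *The process (2) is the limit of (1), and $\sum_tf_t<\infty$. If $K(t)$ denotes the first term in the bracket of (1), then $|K(r)-K(t)|^2\to\alpha E[F(1+H+M+L)F]$ with $F=s_r-s_t$. All limits are in probability.*

The proof is in Appendix A. Thus $s_t$ is eventually constant, with limit $s_\infty$. The operators extend continuously to the closed span $\mathcal S$ of all the $s_t$, on which $V$ is an isometry.

Define the *margin* $m_t=s_tz_t$, and put $n_t=z_t-s_t$. By (2), a switch at time $t+1$ requires $m_t\le0$.

**Lemma 2.** *Let $t<r\le\infty$ and $\ell=\tau_t-\tau_r$. Maxima are over $t\le j\le r$.*

*(i) $\big\|\max|M(s_j-s_t)|\big\|=O(\ell^{1-})$, and likewise for $\Pi$ and $L$.*

*(ii) $P\big(\max|(H+L)(s_j-s_t)|>u\sqrt\ell\big)\le Ce^{-cu^2}$, and likewise for $H$ alone.*

*(iii) Outside an event of probability $O(\ell^{2-})$, an example which switches at $i\in(t,r]$ has $m_j\ge1$ for $i\le j\le r$. The expected number of switches in $(t,r]$ beyond the first is $O(\ell^{2-})$.*

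*(iv) $P(s_r\neq s_t)=\ell+O(\ell^{2-})$ and $\|H(s_r-s_t)\|^2=D\ell+O(\ell^{3/2-})$.*

*Proof.* The variable $F=s_r-s_t$ is bounded, and vanishes off an event of probability at most $\ell$. By Hölder's inequality, $E[\zeta F]=O(\ell^{1-})$ for every unit Gaussian $\zeta$ and for $\zeta=y$. So $\Pi F$, $MF$ and $LF$ have norm $O(\ell^{1-})$.

Móricz's inequality [20] states that if $\|U_j-U_i\|^2\le(\tau_i-\tau_j)^a$ for all $i<j$, with $a>1$, then $\|\max|U_j-U_t|\|^2\le C_a\ell^a$. This gives (i).

The increments of $h_j$ have variance at most $C$ times the increments of $\tau_j$. So (ii) for $H$ follows from the Sudakov–Fernique inequality and Gaussian concentration. The term $L$ is at most $(|y|+|\omega_{-1}|)O(\ell^{1-})$.

By (i) and (ii), $n_j$ oscillates by at most 1 on $[t,r]$, outside an event of probability $O(\ell^{2-})$. After a switch at $i$, and until the next one,
$$m_j=s_iz_{i-1}+2+s_i(n_j-n_{i-1})\ge1 .$$
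So there is no next switch in the window.

To count repeated switches, split a finite window into one step and two windows of activity at most $\ell/2$. The number of switches beyond the first exceeds the sum of those of the two parts by at most 2, and only if there are at least two switches. Induction gives the bound $O(\ell^{2-})$. This proves (iii), and (iv) follows using (i). ∎

In particular, $z_t$ and $x_t-\kappa$ converge almost surely to the same limit $z_\infty$, and $m_\infty=|x_\infty-\kappa|$.

## 4. Loss of memory at the cusp

At time $t$, the examples that matter have mass about $\tau_t$ and margins about $\sqrt{\tau_t}$. Lemma 2(i) allows the memory term to be larger than $\sqrt{\tau_t}$ on all of them. We need two facts to exclude this. They are proved in Appendices B and C.

**Lemma 3.** *(i) For every $\psi\in L^2$ there is $\zeta$ in the closed span of $\omega_0,\omega_1,\dots$ such that $\|\zeta\|\le C\|\psi\|$ and $E[\zeta h_t]=E[\psi s_t]$ for all $t\le\infty$.*

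*(ii) The event $\mathcal P=\{s_t=1\text{ for all }t\}$ has positive probability.*

**Lemma 4.** *For each $\epsilon>0$ there is $b>0$ such that, for large $t$,*
$$P\big(s_0=\dots=s_{t+1}=1,\ m_t\ge b\sqrt{\tau_t},\ \text{a switch occurs later}\big)\ge\tau_t^{1+\epsilon}.\tag{3}$$
*Moreover, for each $\epsilon>0$,*
$$\#\{j:\tau_t\le\tau_j\le\tau_t^{1-\epsilon}\}\big/\log(1/\tau_t)\to\infty.\tag{4}$$

In particular $\log\tau_{t+1}/\log\tau_t\to1$. We now show that a rare set of sign histories cannot carry much of the mass near the cusp.

**Lemma 5.** *Let $t$ be large and $\tau=\tau_t$. For every event $\mathcal B$ determined by $s_0,\dots,s_t$,*
$$P(\mathcal B,\ |m_t|\le\tau^{0.48})\le\tau^{0.1}P(\mathcal B)+\tau^{1.4}.$$

*Proof.* Let $T$ be the first time with $\tau_T\le\tau^{3/4}$. By Lemma 2(iii), examples that switch in $(T,t]$ contribute $O(\tau^{3/2-})$.

Let $\mathcal Q$ be the event that $s_0=1$ and there is exactly one switch in all, at a time in $(T,t]$. Apply (3) at time $T-1$, and discard repeated switches and switches after $t$. This gives $q=P(\mathcal Q)\ge\tau^{3/4+o(1)}$.

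Put $\psi=q1_{\mathcal P}/P(\mathcal P)-1_{\mathcal Q}$, so that $\|\psi\|\le C\sqrt q$. Then $E[\psi s_j]$ vanishes for $j\le T$, is nonnegative for all $j$, and equals $2q$ at $j=t$. Normalizing the variable in Lemma 3, we get a standard Gaussian $\zeta$ with
$$E[\zeta h_j]=0\ \ (j\le T),\qquad E[\zeta h_j]\ge0,\qquad E[\zeta h_t]\ge\tau^{3/8+o(1)}.$$

Condition on $\mathcal F_{-1}$ and on the part of $h$ independent of $\zeta$. Fix a history $(s_0,\dots,s_t)$ which is constant on $[T,t]$. Along this history, (2) is affine in $\zeta$, and all the sign constraints involving $\zeta$ point in the same direction. So the values of $\zeta$ producing the history form a half-line $I$, possibly empty or the whole line. Within $I$, the condition $|m_t|\le\tau^{0.48}$ defines an interval $I'$ of length at most $\tau^{0.105-o(1)}$.

For $u\in I$ we have $P(\zeta\in I)\ge\Phi(-|u|)\ge c\varphi_1(u)/(1+|u|)$. Therefore
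$$P\big(\zeta\in I',\,|\zeta|\le\log(1/\tau)\big)\le\tau^{0.1}P(\zeta\in I).$$
Sum over the histories in $\mathcal B$, average, and add $P(|\zeta|>\log(1/\tau))$. ∎

## 5. Brownian motion at the cusp

We use the remaining activity as a clock $\theta$, which decreases to zero. Fix $c_0=1/2000$ and $c_1=c_0/10$.

**Lemma 6.** *Let $t$ be large, $\tau=\tau_t$ and $\delta=\tau^{1/2+c_0}$. Let $\nu=\inf\{j\ge t:s_{j+1}\ne s_j\}\le\infty$. On an extended space there is a filtration starting from $\mathcal F_t$, indexed by $\theta$ decreasing from $\tau$ to $0$. It carries a stopping time $\vartheta$ and a Brownian motion $X(\theta)$, with $X(\tau)=m_t$ and variance $D$ per unit of $\theta$. Outside an event of probability $\tau^{1+c_0}$, one of the following holds.*

*Far case: $\nu=\infty$, $\vartheta=0$, and $m_j,X(\theta)\ge\tau^{0.49}$ throughout.*

*Near case: $|m_j-X(\tau_j)|\le\delta$ for $t\le j\le\nu$, and $m_j\ge1$ for $j>\nu$. Also $0\le\tau_\nu-\vartheta\le\tau^{1+c_0}$, and $|X(\theta)-m_\nu|\le\delta$ on $[\vartheta,\tau_\nu]$.*

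*Proof. Distant examples.* By Lemma 2, $\max_{j\ge t}|n_j-n_t|\le\tau^{0.48}/2$ except with probability $O(\tau^{1.04-})$. So we may place the examples with $m_t>\tau^{0.48}$ in the far case.

Next, $s_t(x_t-\kappa)\ge0$ and $s_tz_j\le m_t+|n_j-n_t|$. Iterating (2) over $k$ steps gives
$$-m_t\le\max_{t-k\le j<t}|n_j-n_t|+(1-\eta)^k|x_{t-k}-\kappa-z_t| .$$
Take $k=\lceil C\log(1/\tau)\rceil$, so that $(1-\eta)^k\le\tau^2$. By (4), $\tau_{t-k}\le\tau^{1-o(1)}$. Since $x_j$ and $z_j$ are bounded in $L^2$, Lemma 2 gives $P(m_t<-\tau^{0.48})=O(\tau^{1.04-})$. It remains to treat $|m_t|\le\tau^{0.48}$.

*The memory term.* For $t\le j\le\nu$, the value of $M(s_j-s_t)$ is a function of $j$ and $(s_0,\dots,s_t)$. Let $\mathcal B$ be the set of histories for which this function exceeds $\tau^{0.53}$ in absolute value for some $j$. Separating the cases $\nu<\infty$ and $\nu=\infty$, Lemma 2(i) gives $P(\mathcal B)\le\tau+O(\tau^{0.94-})$. By Lemma 5, these histories can be discarded at a cost $O(\tau^{1.04-})$. The term $L(s_j-s_t)$ is at most $\tau^{0.9}$ outside a negligible event.

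*The predictable part of the noise.* Let $F=s_r-s_t$ with $r>t$, and let $F'$ be its projection on $\mathcal S_t$. The event $\{|F'|>\tau^{0.03}\}$ has probability at most $4\tau^{0.94}$. By Lemma 5 and the first step, its intersection with $\{\nu<\infty\}$ has probability at most $\tau^{1.03}$. Hence
$$\|F'\|^2=E[FF']\le2\tau^{1.03}+2\|F'\|\tau^{0.515}.$$
Since $E[VF|\mathcal F_t]=VF'$, it follows that
$$\big\|E[H(s_r-s_t)\,|\,\mathcal F_t]\big\|\le C\tau_t^{0.515}.\tag{5}$$

*The coupling.* Cut $(t,\infty]$ into $O(\tau^{-0.002})$ cells $(t_i,t_{i+1}]$, each of which is a single step or has activity at most $\tau^{1.002}$. For a finite cell, let $Z_i$ be the normalized part of $h_{t_{i+1}}-h_{t_i}$ independent of $\mathcal F_{t_i}$. For the last cell, take an independent Gaussian.

Apply (5) at $t_i$, together with Lemma 2(iv). On each finite cell, the increment of $h$ differs from $(D(\tau_{t_i}-\tau_{t_{i+1}}))^{1/2}Z_i$ by a Gaussian of norm $O(\tau^{0.515})$. Let $X$ have these increments, multiplied by $s_t$, and interpolate by independent Brownian bridges. The filtration is that of $X$, with $\mathcal F_{t_i}$ added at clock time $\tau_{t_i}$.

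Outside a negligible event, the accumulated errors and the oscillations inside the small cells are at most $\tau^{0.501}\log(1/\tau)$. Finally, let $\vartheta=\tau_{t_i}$ for the first $t_i\ge\nu$. ∎

Outside the exceptional event, an example with $X(0)<-\delta$ must switch. Hence $E\,\Phi(-(m_t+\delta)/\sqrt{D\tau})\le2\tau$, and so
$$P(m_t\le0)\le C\tau,\qquad E\,e^{-m_t^2/2D\tau}\le C\tau\log(1/\tau).\tag{6}$$

Call $v$ *accessible from $t$* if $\tau_t^{1+2c_1}\le v\le\tau_t^{1+c_1}$. By (4), every small $v$ is accessible from some $t$.

Let $\chi$ be smooth and supported in $[-3,3]$, with $\int\chi=0$. Put $\beta=\int u\chi(u)\,du$, and let $|\chi|$ denote the $C^2$ norm. For $w>0$ define
$$\Psi(x,\theta)=w^{-2}\int\chi(u/w)\varphi_{D\theta}(x-u)\,du,\qquad R(x,\theta)=\Psi(x,\theta)+\beta\varphi'_{D\theta}(x)1_{\theta>w^2}.$$
Taylor expansion for $\theta>w^2$, and direct bounds for $\theta\le w^2$, give
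$$\theta|R|+\theta^{3/2}|\partial_xR|+\theta^2|\partial_\theta\Psi(0,\theta)|\le C|\chi|\min\big(w/\sqrt\theta,\sqrt\theta/w\big).\tag{7}$$
Write $\mathcal A_j$ for the event of a switch at time $j+1$.

**Lemma 7.** *Let $t$ be large, let $w^2$ be accessible from $t$, and let $\tau_r\le w^2$, where $r\le\infty$. Then*
$$w^{-2}E\chi(m_r/w)+\sum_{t\le j<r}E[\Psi(m_j,\tau_j-\tau_r);\mathcal A_j]=-\beta E\varphi'_{D(\tau_t-\tau_r)}(m_t)+O(|\chi|\tau_t^c).\tag{8}$$

*Proof.* Put $\tau=\tau_t$. Stop the bounded martingale $\Psi(X(\theta),\theta-\tau_r)$ at $\max(\vartheta,\tau_r)$.

By Taylor expansion and (6), its initial expectation is the main term on the right of (8), up to $C|\chi|w\tau^{-1/2}\log^3(1/\tau)$.

Its final value is compared with the left side by Lemma 6. Outside the exceptional event, only examples which switch or have $|X(\tau_r)|\le4w$ contribute. By (6), their mass is at most $2\tau$. Repeated switches are controlled by Lemma 2(iii). The total error is at most
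$$C|\chi|\big(\tau^{1+c_0}w^{-2}+\tau\delta w^{-3}+\tau^{2+c_0}w^{-4}\big)=O(|\chi|\tau^{c_0-4c_1}).\qquad ∎$$

## 6. Steady-state behavior

### A quadratic upper bound

We first show that, for all $r\le\infty$ and $w\ge\sqrt{\tau_r}$,
$$P(m_r\le w)\le Cw^2.\tag{9}$$
We may assume that $w$ is small. In (8), take $\chi\ge1_{[0,1]}$ on $[0,\infty)$, extended to the negative axis so that $\int\chi=\beta=0$. Then $|\Psi|\le C\min(w^{-2},w\theta^{-3/2})$. The switches with $0<\tau_j-\tau_r\le\theta$ have total mass at most $\theta$, so the sum in (8) is bounded. Negative margins have mass at most $C\tau_r$, by (6). This proves (9).

### The steps of the clock become small

**Lemma 8.** *$f_t/\tau_t\to0$.*

*Proof.* Let $k_v(x)=2x_+\varphi_v(x)/v$, so that $\int xk_v(x)\,dx=1$. The quantity $a(t)=Ek_{D\tau_t}(m_t)$ measures the slope of the margin density. It is bounded, by (9).

Suppose that $\tau_{r-1}$ and $\tau_r$ are accessible from $t$, and put $\tau=\tau_t$. Kill $X-2\delta$ at zero. At clock time $\tau_{r-1}$, its density at $u>0$ is
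$$E[\varphi_v(x-u)-\varphi_v(x+u);\,x>0],\qquad x=m_t-2\delta,\quad v=D(\tau-\tau_{r-1}).$$
By Taylor expansion and (9), this equals $(a(t)+O(\tau^c))u$ for $u\le\sqrt{\tau_{r-1}}\log(1/\tau)$.

Outside the exceptional event, the surviving examples have $\nu\ge r$. Their next step is Gaussian, with variance $Df_r$. With $Z$ standard Gaussian, we obtain
$$a(r)\ge a(t)\int_0^\infty k_{D\tau_r}(u)\,E\big(u+\sqrt{Df_r}\,Z\big)_+du-\tau^c .$$
Since $E(u+\sigma Z)_+=u+E(u+\sigma Z)_-$, this gives
$$a(r)\ge a(t)\big(1+c\min(1,f_r/\tau_r)^{3/2}\big)-\tau_t^c.\tag{10}$$

Because $\log\tau_{j+1}/\log\tau_j\to1$, a large time $t$ can be joined to every sufficiently late time by a chain of such pairs. The errors along the chain are summable. So $\liminf a\ge a(t)-C\tau_t^c$, and $a(t)$ converges.

The limit is positive. Indeed, by Lemma 6 and (9), the examples with $m_t>A\sqrt\tau$ which switch later have mass at most $C\tau e^{-cA^2}+\tau^{1+c_0}$. Take $A^2=C\epsilon\log(1/\tau)$ with $\epsilon$ small. Then half of the event (3) has $b\sqrt\tau\le m_t\le A\sqrt\tau$. So $a(t)\ge\tau^{C\epsilon}$, which exceeds $C\tau^c$.

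The claim now follows from (10). ∎

### Overshoots

Let $I_k=\{j:2^{-k-1}<\tau_j\le2^{-k}\}$. We introduce three bounded nonnegative sequences:
$$\rho_k=\sum_{j\in I_k}\Big(\frac{f_{j+1}}{\tau_j}\Big)^2,\qquad
\Omega_k=\sum_{j\in I_k}\frac{E[\min(1,|m_j|/\sqrt{\tau_j});\mathcal A_j]}{\tau_j},\qquad
d_k=\sum_{j\in I_k}E[\varphi'_{D\tau_j}(m_j);\mathcal A_j].$$
The first measures the coarseness of the clock. The other two measure how far the margin overshoots zero at a switch. For any such sequence, write $\tilde\rho_k=\sum_{i\ge0}2^{-|k-i|/2}\rho_i$.

**Lemma 9.** *$\tilde\rho_k+\tilde\Omega_k\le C\tilde d_k+C2^{-ck}$.*

*Proof.* Apply Lemma 6 from a time $t$ with $\tau_t\sim2\tau_j$, which exists by Lemma 8. Together with (9), it gives
$$P(|m_j|\le w)\le Cw\sqrt{\tau_j}+\tau_j^{1+c}\qquad(w\le\sqrt{\tau_j}).$$
So if $f_{j+1}\ge4\tau_j^{1+c}$, half of $\mathcal A_j$ has $|m_j|\ge cf_{j+1}/\sqrt{\tau_j}$. The remaining steps contribute at most $C2^{-ck}$ to $\rho_k$. Hence
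$$\rho_k\le C\Omega_k+C2^{-ck}.\tag{11}$$

Next we bound large overshoots. Choose $t$ from which all $\tau_j$ with $j\in I_k$ are accessible. If $\nu=j\in I_k$, then (2) gives
$$0\le\sum_{t\le i<j}\eta(1-\eta)^{j-1-i}m_i+(1-\eta)^{j-t}|x_t-\kappa| .$$
By (4), $(1-\eta)^{j-t}$ is smaller than any power of $\tau_t$. Let $A\ge1$. Outside a single event of probability $2\tau_t^{1+c_0}$, the conditions $\nu=j$ and $m_j\le-A\sqrt{\tau_j}$ therefore imply
$$\vartheta\le\tau_j,\qquad X(\tau_j)\le0,\qquad \sum_{t\le i<j}\eta(1-\eta)^{j-1-i}|X(\tau_i)-X(\tau_j)|\ge\tfrac13A\sqrt{\tau_j}.\tag{12}$$

By Lemma 6 and (9), $P(\vartheta<\tau_i,\,X(\tau_i)\le w)\le Cw^2$ for $w\ge\sqrt{\tau_i}$. (In the near case, the examples with $\vartheta<\tau_i$ and $\nu<i$ have mass at most $\tau_t^{1+c_0}$.) The Markov property at clock time $\tau_i$ then gives
$$E\big[|X(\tau_i)-X(\tau_j)|^4;\ \vartheta<\tau_i,\ X(\tau_j)\le0\big]\le C(\tau_i-\tau_j)^2\tau_i .$$
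Now $(\tau_i-\tau_j)^2\le(j-i)\sum_{i<l\le j}f_l^2$, and $\tau_i/\tau_j\le(1+o(1))^{j-i}$ by Lemma 8. By the inequalities of Jensen and Markov, (12) has probability at most
$$CA^{-4}\tau_j\sum_{t\le i<j}(1-\eta/2)^{j-i}(f_{i+1}/\tau_i)^2 .$$

Overshoots below $A\sqrt{\tau_j}$ contribute at most $C_Ad_k$ to $\Omega_k$. Repeated switches are negligible, by Lemma 2(iii). Summing over $j\in I_k$, and using $\#I_i\to\infty$, we get
$$\Omega_k\le C_Ad_k+CA^{-4}\sum_{i\le k}2^{-(k-i)}\rho_i+C2^{-ck}.$$
Convolve with $2^{-|k|/2}$ and insert (11). For large $A$, the middle term is absorbed into the left side. ∎

### Proof of the theorem

Take $r=\infty$ in (8), and $2^{-k-1}<w^2\le2^{-k}$. Split each term of the sum as
$$\Psi(m_j,\tau_j)=\Psi(0,\tau_j)-\beta\varphi'_{D\tau_j}(m_j)1_{\tau_j>w^2}+\big(R(m_j,\tau_j)-R(0,\tau_j)\big).$$
By (7), the last part contributes $O(|\chi|\tilde\Omega_k)$.

Self-consistency enters through the first part. Since $P(\mathcal A_j)=\tau_j-\tau_{j+1}$, its contribution is a Riemann sum. By (7), up to $O(|\chi|(\tilde\rho_k+2^{-ck}))$ it equals
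$$\int_0^\infty\Psi(0,\theta)\,d\theta=-\frac1D\int|u|\chi(u)\,du .$$
Here we used $\int\chi=0$ and $\int_0^\infty(\varphi_v(0)-\varphi_v(u))\,dv=|u|$. With Lemma 9, we arrive at
$$w^{-2}E\chi(m_\infty/w)=\frac1D\int|u|\chi(u)\,du+\beta A_t(w)+O\big(|\chi|(\tilde d_k+2^{-ck})\big),\tag{13}$$
$$A_t(w)=-E\varphi'_{D\tau_t}(m_t)+\sum_{j\ge t:\ \tau_j>w^2}E[\varphi'_{D\tau_j}(m_j);\mathcal A_j].$$

*Part (c).* Take $\chi$ supported on the negative axis, with $\beta\ne0$. The left side of (13) vanishes, because $m_\infty\ge0$. For $1\le n\le ck$, the values $w^2=2^{-k\pm n}$ are accessible from a common time $t$. Subtracting the two identities gives
$$\sum_{k-n\le i<k+n}d_i\le C(\tilde d_{k-n}+\tilde d_{k+n})+C2^{-ck}.$$

We conclude by hole filling [21]. Put $Y_n=\sum_{|i-k|<n}\tilde d_i$. The terms $d_i$ outside the range above contribute at most $C(\tilde d_{k-n}+\tilde d_{k+n})$ to $Y_n$. Therefore
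$$Y_n\le C(Y_{n+1}-Y_n)+C2^{-ck},\qquad\text{so}\qquad Y_n\le\frac C{C+1}Y_{n+1}+2^{-ck}.$$
Iterate up to $n=\lfloor ck\rfloor$, where $Y_n\le Ck$. With a smaller $c$, this gives
$$\tilde d_k=Y_1\le C2^{-ck}.\tag{14}$$
By Lemma 9, $f_{t+1}\le\tau_t^{1+c}$ for large $t$, after decreasing $c$ again. So $\tau_{t+1}^{-c}-\tau_t^{-c}$ is bounded, and $\tau_t\ge c't^{-1/c}$. The bound on $\Delta$ follows from part (a).

*Part (b).* Bound $1_{[0,1]}$ on $[0,\infty)$ from above and below by smooth functions, with transitions of width $w^\epsilon$. Extend them to the negative axis so that $\int\chi=\beta=0$ and $|\chi|\le Cw^{-2\epsilon}$. Since $\beta=0$,
$$\int|u|\chi(u)\,du=2\int_0^\infty u\chi(u)\,du=1+O(w^\epsilon).$$
For small $\epsilon$, (13) and (14) give $P(m_\infty\le w)=(w^2/D)(1+O(w^c))$.

*Part (a).* Convergence was shown in Section 3, and $\tau_t>0$ because every finite sign sequence occurs. By Proposition 1 and Lemma 2,
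$$\lim_N|K(r)-K(t)|^2=D\ell+O(\ell^{3/2-}),\qquad \ell=\tau_t-\tau_r.$$
Since $J(t+1)=(1-\eta)J(t)+\eta K(t)$, we have
$$\lim_N|J(t)-K(t)|\le C\sum_{1\le j\le t}(1-\eta)^{t-j}\sqrt{f_j}+C(1-\eta)^t.$$
This is $o(\sqrt{\tau_t})$ by Lemma 8, which gives the formula for $\Delta$. Restoring $\lambda$ replaces $D$ by $4\alpha/\lambda^2$. ∎

## 7. Conclusion

For the cusp cost, the rough landscape neither sustains aging of finite amplitude nor leads the dynamics to a static cavity solution. The weights converge, but the correlation function retains a dependence on age. It has the form $\tau_t-\tau_r$, and the time needed to halve $\tau_t$ diverges.

The coefficient of the pseudogap expresses marginality. A diffusion with variance $D$ per unit clock and density $au$ near an absorbing wall loses mass at the rate $aD/2$. The clock is the absorbed mass itself, so $a=2/D$.

Three questions remain open. We have proved only a power-law lower bound on $\tau_t$; the model studied in [16] suggests that $\tau_t$ is of order $1/t$. We have taken $N\to\infty$ first, and have not shown that this limit commutes with $t\to\infty$. Finally, our proof uses the two-valued force. For smooth costs with a band gap, such as back-propagation, soft modes may compete with the switches.

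## Appendix A: The large-$N$ limit

Let $\Xi$ be the matrix with rows $S_\mu\xi^\mu$, and let $s(t)$ be the vector of signs, so that $K(t)=\Xi^Ts(t)/N$. The restriction of $\Xi$ to $B^\perp$ is standard Gaussian and independent of $\Xi B$. We use Gaussian conditioning, as in [22].

Apply Gram–Schmidt to $B,J(0),K(0),K(1),\dots$, obtaining $B,v_{-1},v_0,\dots$. Apply it also to $s(0),s(1),\dots$, obtaining $\hat e_0,\hat e_1,\dots$. Given the previous products, the part of $\Xi$ orthogonal to the directions already used is still standard Gaussian. Hence, for $t\ge0$,
$$\Xi v_t=r_t\hat e_t+P_t^\perp g_t .$$
Here $r_t^2$ is chi-squared with $N-t-2$ degrees of freedom, $g_t$ is a fresh standard Gaussian vector, and $P_t^\perp$ projects off $\hat e_0,\dots,\hat e_t$. Also
$$\Xi K(t)=\frac1N\sum_v(\Xi v)\,\big(\Xi v\cdot s(t)\big),\qquad v\in\{B,v_{-1},\dots,v_t\}.$$

By induction on $t$, the joint empirical laws converge, together with their second moments. The vectors $\Xi B,\Xi v_{-1},\Xi v_t$ correspond to $y,\ \omega_{-1},\ \omega_t+e_t/\sqrt\alpha$. The induction is justified because $x_t$ has no atom at $\kappa$ and $s_t\notin\mathcal S_{t-1}$. Expanding the last display gives (2), and the formula for $|K(r)-K(t)|^2$.

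It remains to count switches. With probability tending to one, $\Xi$ has operator norm at most $C\sqrt N$. Then $E/N$ is bounded below, and initially bounded above. It equals $|J|^2/2$ minus a convex function, so each step lowers it by at least $\frac\eta2|K(t)-J(t)|^2$. Since
$$K(t+1)-K(t)=[K(t+1)-J(t+1)]-(1-\eta)[K(t)-J(t)],$$
we get $\sum_t|K(t+1)-K(t)|^2\le C$.

For a fixed $d\in\{0,\pm2\}^p$, the variable $|\Xi^Td|^2/|d|^2$ dominates $\chi^2_{N-1}$. Moreover $P(\chi_n^2\le cn)\le(ec)^{n/2}$. For small $c$, a union bound gives $|\Xi^Td|^2\ge cN|d|^2$ for all such $d$. So the total number of switches is at most $CN$, and $\sum_tf_t<\infty$. ∎

## Appendix B: Shifts of the cavity activations

*Proof of Lemma 3(i).* By the Riesz representation theorem, it suffices to show that $\|HF\|\ge c\|F\|$ on $\mathcal S$.

Fix a large $T$, and write $F=F_0+F_1$ with $F_0\in\mathcal S_T$ and $F_1\perp\mathcal S_T$. Let $\mathcal N$ be the event of no switch after $T$, and put $\pi=P(\mathcal N|\mathcal F_T)$. On $\mathcal N$, the variable $F_1$ agrees with some $F_2\in\mathcal S_T$.

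Let $\zeta$ be a unit Gaussian in the span of $\{\omega_j:j>T\}$. Then $|E[\zeta1_{\mathcal N}|\mathcal F_T]|\le\sqrt{\pi(1-\pi)}$. Consequently
$$|E[\zeta F_1]|\le\|F_1\|\,\|\zeta1_{\mathcal N^c}\|+(E[F_2^2\pi])^{1/2}(E[1-\pi])^{1/2}\le C\tau_T^{1/4}\|F_1\|.$$
The projection of $HF$ on this span is $\sqrt\alpha VF_1$ plus the projection of $\alpha\Pi F_1$. Thus $\|HF\|\ge\frac12\sqrt\alpha\|F_1\|$.

Since $H$ is injective on the finite-dimensional space $\mathcal S_T$, also $\|F_0\|\le C\|HF_0\|\le C\|HF\|$.

*Proof of Lemma 3(ii).* We first show that $G(t,r)\ge0$. Write $\Pi s_t=\sum_{r<t}W(t,r)h_r$. By Gaussian integration by parts, $W(t,r)$ is the derivative of $Es_t$ when $h_r$ is shifted and the coefficients in (2) are held fixed. Since $Mh_r=\alpha(s_r+Ms_r)$, we have
$$Ms_t=\alpha\sum_{r<t}W(t,r)\,(s_r+Ms_r).$$
If $G(r,\cdot)\ge0$ for all $r<t$, then $s_t$ is nondecreasing in each $h_r$. Hence $W(t,\cdot)\ge0$, and so $G(t,\cdot)\ge0$.

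Next, $s_\infty$ is not almost surely equal to $s_r$ or to $-s_r$, for any finite $r$. Otherwise $z_\infty$ would be a nonzero multiple of $\omega_r$ plus an $\mathcal F_{r-1}$-measurable variable. Its sign could then not be $\mathcal F_{r-1}$-measurable.

The set $\{s_t:t\le\infty\}$ is compact in $L^2$. Its closed convex hull consists of the sums $\sum_{t\le\infty}p_ts_t$, with probability weights $p_t$. Suppose such a sum vanishes. The event $s_0=\dots=s_T=1$ has positive probability for every $T$, so $p_\infty\ge1/2$. This forces $s_t=-s_\infty$ for some finite $t$, which is impossible.

Hence there is $\psi$ with $\inf_tE[\psi s_t]>0$. The process $h$ is almost surely bounded, by Lemma 2. So (i) and the Cameron–Martin theorem give $P(\inf_th_t\ge A)>0$ for every $A$.

Let $\mathcal E_0=\{x_0>\kappa,\ |y|+|\omega_{-1}|\le C\}$, with $C$ such that $P(\mathcal E_0)>0$. On $\mathcal E_0$ the term $Ls_t$ is bounded. The reaction term is nonnegative as long as all signs are positive. So for large $A$, the independent events $\mathcal E_0$ and $\{\inf_th_t\ge A\}$ together imply $\mathcal P$. ∎

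## Appendix C: First switches

We prove Lemma 4. Put $\tau=\tau_t$ and $\Lambda=(\log1/\tau)^{1/2}$. List the points of $\{\tau_j\}\cup\{2^{-n}\}$ in $[\tau,1]$ in increasing order as $u_i$. Put $r_i=u_{i+1}/u_i-1\le1$ and $\Gamma_t=\sum_ir_i^{3/2}$. We show that the probability in (3) is at least
$$\tau^{1+\epsilon}e^{c\Gamma_t},\tag{15}$$
with $c$ independent of $\epsilon$.

This implies the lemma. The probability is at most $\tau$, so $\Gamma_t=o(\Lambda^2)$. If the ratio in (4) were bounded along a subsequence, the interval $[\tau,\tau^{1-\epsilon}]$ would contain $O(\Lambda^2)$ points $u_i$, with $\sum r_i\ge\epsilon\Lambda^2-O(1)$. Hölder's inequality would then give $\Gamma_t\ge c'\Lambda^2$.

**Sampled Brownian motion.** Let $W$ be a standard Brownian motion, and consider points $1/A=u_0<\dots<u_n=1$ with all $r_i\le1$. Then
$$P(W(u_i)>0\text{ for all }i)\ge cA^{-1/2}\exp\Big(c\sum_ir_i^{3/2}\Big).\tag{16}$$

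To see this, let $\mathcal C_i$ be the event that $W$ is positive at $u_0,\dots,u_i$. Conditioning on further positivity constraints raises the endpoint stochastically. So given $\mathcal C_i$, the variable $W(u_i)/\sqrt{u_i}$ is dominated by the endpoint of a Brownian meander, which has density $xe^{-x^2/2}$.

Thus $M_i=E[W(u_i);\mathcal C_i]$ satisfies $M_i\le C\sqrt{u_i}P(\mathcal C_i)$, and
$$M_{i+1}-M_i=E[W(u_{i+1})_-;\mathcal C_i]\ge cr_i^{3/2}\sqrt{u_i}\,P(\mathcal C_i)\ge cr_i^{3/2}M_i .$$
Since $M_0=(2\pi A)^{-1/2}$, (16) follows.

**Persistence of the late noise.** Extend $V$ isometrically to all $L^2$ functions of the sign history, adjoining independent Gaussians if necessary. Let $P_T$ be the projection on the image of the functions supported on the event of a switch after $T$. Then $P_T\to0$ strongly as $T\to\infty$.

Put $F_j=s_j-s_\infty$ and $U_j=\sqrt\alpha P_TVF_j$. The $U_j$ have nonnegative covariances, because $F_iF_j\ge0$ pointwise. For $T\le i\le j$, Lemma 2 gives
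$$EU_iU_j=D\tau_j+O(\tau_i^{2-}),\qquad\|U_i-U_j\|^2\le D(\tau_i-\tau_j).$$

Let $A$ be a large power of 2, and group the indices into blocks $A^{-k-1}<\tau_j\le A^{-k}$. After rescaling, $U$ on a late block is uniformly close in law to a sampled Brownian motion. So for small $b=b(A)$ and all large $k$, the event that $U_j\ge2b\sqrt{\tau_j}$ throughout the block has at least half the probability (16). Here we add the dyadic points to the sample, which only makes the event smaller.

By Slepian's inequality, the probabilities of the blocks can be multiplied to give a lower bound. Choose $A$ large in terms of $\epsilon$. For any sufficiently large fixed $T$, and for large $t$, the event
$$\mathcal E=\{U_j\ge0\text{ for }j<T,\quad U_j\ge2b\sqrt{\tau_j}\text{ for }T\le j\le t\}$$
then has probability at least $\tau^{1/2+\epsilon}e^{c\Gamma_t}$.

**The remaining Gaussian terms.** We have
$$h_j-h_\infty=U_j+\alpha P_T\Pi F_j+(1-P_T)HF_j.$$
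Apply Móricz's inequality on each dyadic scale of $\tau_j$. It shows that
$$Z_T=\sup_j\tau_j^{-3/4}|\alpha P_T\Pi F_j|+|P_Th_\infty|$$
satisfies $EZ_T\to0$ as $T\to\infty$. By Gaussian concentration, we can fix $T$ so that $P(Z_T>\epsilon\Lambda)\le\tau$ for large $t$.

In the same way, $\sup_j\tau_j^{-3/4}|(1-P_T)HF_j|+|(1-P_T)h_\infty|$ is almost surely finite. It is also independent of $\mathcal E$. So for large $t$, with probability at least $P(\mathcal E)/4$,
$$h_j-h_\infty\ge2b\sqrt{\tau_j}-3\epsilon\Lambda\tau_j^{3/4}\quad(0\le j\le t),\qquad|h_\infty|\le2\epsilon\Lambda .$$
By the pigeonhole principle, we may further confine $h_\infty$ to a deterministic interval of length $b\sqrt\tau$. This loses a factor $b\sqrt\tau/(5\epsilon\Lambda)$.

**The shift.** Condition on $\mathcal F_{-1}$, within the event $\mathcal E_0$ of Appendix B. Along the history with all signs positive, $z_j=h_j+\mu_j$, where
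$$\mu_j=\sum_rG(j,r)+Ls_j-\kappa .$$
The variable $MF_j$ is constant on $\mathcal P$, and $P(\mathcal P)>0$. So Lemma 2(i) gives $|\mu_j-\mu_\infty|\le C\tau_j^{3/4}$ and $|\mu_\infty|\le C$.

Lemma 3 provides two Cameron–Martin shifts of $h$. The choice $\psi=1_{\mathcal P}/P(\mathcal P)$ adds 1 to every $h_j$. For the second, let $\sigma$ be the time of the last switch, and take $\psi=-s_\infty\tau_{\sigma-1}^{-1/4}$, with $\psi=0$ if there is no switch. This is in $L^2$, because $\sum_jf_j\tau_{j-1}^{-1/2}<\infty$. It adds to $h_j-h_\infty$ the amount
$$E[\psi F_j]\ge2\tau_j^{-1/4}P(s_j\ne s_\infty)\ge c\tau_j^{3/4}.$$

A combination of these shifts, of norm $C\epsilon\Lambda$, maps the event constructed above into
$$\big\{h_j+\mu_j\ge h_\infty+\mu_\infty+2b\sqrt{\tau_j}\ \ (j\le t),\quad -b\sqrt\tau\le h_\infty+\mu_\infty<0\big\}.$$
A shift of norm $a$ lowers a probability $\Phi(u)$ to no less than $\Phi(u-a)$. Here the loss is at most a factor $\tau^{C\epsilon}$.

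On the last event, $s_0=\dots=s_{t+1}=1$ and $m_t\ge b\sqrt\tau$. A later switch must occur, since otherwise $z_\infty<0$ with $s_\infty=1$. Renaming $\epsilon$ gives (15). ∎
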